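\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{On the Rashomon guarantee for infinite hypothesis sets:\\ a proof by rejection sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{abstract}
Given a family of classifiers and a subfamily that meets its Rashomon set, a theorem of Coupkova and Boutin says that the best empirical loss in the subfamily is close to the best population loss in the whole family. Their proof rests on two uniform convergence theorems. We replace both by one lemma, proved by counting the outputs of a rejection sampler. The argument needs no symmetrization, no random permutations and no hypergeometric estimates. We obtain both cases of the theorem with their stated constants. We also obtain the stated confidence $1-\delta$, where the original argument gives $1-2\delta$.

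\section{Introduction}
The Rashomon set of a family $\mc{F}_2$ of classifiers collects those whose population loss is within $\gamma$ of the best. If this set is large, a small random subfamily $\mc{F}_1$ is likely to meet it, and little is lost by training on $\mc{F}_1$ alone. The main theorem of Coupkova and Boutin \cite[Theorem 2]{CB} makes this precise for infinite families by bounding the best empirical loss in $\mc{F}_1$ from both sides.

The upper bound involves a single classifier and is easy. The lower bound involves all of $\mc{F}_1$ at once. In \cite{CB} it is imported from \cite{Vapnik} when the size of $\mc{F}_1$ is measured by VC dimension, and from \cite{AML} when it is measured by the growth function $m$. These two citations carry the difficulty of the theorem, and they are the part that we simplify.

We prove directly that some classifier's empirical loss falls more than $\varepsilon$ below its population loss with probability at most
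\[
2\,m(16n)\,e^{-2n\varepsilon^2}
\]
(Lemma \ref{key}). Each classifier picks $n$ points from a common list of $16n$, favoring the points where its loss is small. This makes a sample that flatters the classifier more likely by a factor of at least $\frac12e^{2n\varepsilon^2}$. But the whole family can make only $m(16n)$ different picks, so flattering samples must be rare.

Both cases of the lower bound follow by substitution. This recovers what the argument of \cite{CB} establishes, namely that each of the two bounds holds with probability $1-\delta$. The theorem asserts that they hold together with that probability. Our lemma leaves enough room to prove this with a short additional step (Theorem \ref{main}). We end with a note on the Monte Carlo guarantee of \cite{CB}.

\section{Related work}
Semenova, Rudin and Parr \cite{SRP} proved the theorem for finite families, using a union bound. We follow them and \cite{CB} in reducing the upper bound to one classifier and the lower bound to a uniform deviation.

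The two results quoted in \cite{CB} are proved by the method of Vapnik and Chervonenkis \cite{VC}. It has three stages: a symmetrization lemma replaces the population by a second sample, the two samples are permuted at random, and a tail bound for sampling without replacement is applied. The constant in \cite{Vapnik} requires a sharp hypergeometric estimate in the last stage.

The closest earlier work is that of Devroye \cite{Devroye} and Catoni \cite{Catoni04,Catoni07}, who improved the constants by enlarging the second sample. Devroye obtains the bound $4e^{4\varepsilon+4\varepsilon^2}m(n^2)e^{-2n\varepsilon^2}$. Catoni avoids the symmetrization lemma. He averages an exponential moment over cyclic permutations, integrates out the second sample by Jensen's inequality, and then tunes its size. We also count patterns on an enlarged sample, and that idea is due to these works. However, we never compare two empirical means. The population loss enters through the probability of a rejection, so the permutation stage, the return from the second sample to the population, and the tuning all disappear.

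One cannot simply take a union bound over the patterns on the training sample, as is done in \cite{IVW}, because those patterns depend on the sample. The resulting bound $2m(n)e^{-2n\varepsilon^2}$ fails for the cofinite subsets of $[0,1]$ under the uniform distribution, where $m(n)=2^n$ and the largest deviation is always $1$.

Rejection sampling is due to von Neumann \cite{vN}, and exponential tilting is the classical device of large deviation theory. Conditioning on a subsample that determines a hypothesis, and then summing over subsamples, is familiar from sample compression \cite{LW}. A related change of measure underlies the maximal leakage bounds of \cite{IEG}. We are not aware of earlier work that combines these ideas as in Lemma \ref{key}.

\section{Preliminaries}
\subsection{Notation}
The training set $\mc{S}=(z_1,\dots,z_n)$ consists of independent points $z_i=(\bs{x}_i,y_i)$ with distribution $\nu$. For a function $g$ we write $\nu(g)=\int g\,d\nu$ and $\nu_{\mc{S}}(g)=\frac1n\sum_i g(z_i)$. The loss $l$ takes values in $[0,b]$. For a classifier $f$ we put $l_f(\bs{x},y)=l(f(\bs{x}),y)$. Its population loss is $L(f)=\nu(l_f)$ and its empirical loss is $\hat L(f)=\nu_{\mc{S}}(l_f)$.

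The growth function $m_{\mc{G}}(T)$ of a family of functions $\mc{G}$ is the largest number of distinct vectors of values that its members take on $T$ points. Splitting the points into blocks shows that $m_{\mc{G}}(kT)\le m_{\mc{G}}(T)^k$. The losses $\{l_f:f\in\mc{F}\}$ have growth function at most $m_{\mc{F}}$.

\subsection{Rashomon set and ratio}
\begin{definition}[\cite{SRP,CB}]
For $\gamma\ge0$ and a probability measure $\rho$ on $\mc{F}$, the true Rashomon set and the true Rashomon ratio are
\[
\mc{R}_{\mathrm{set}}(\mc{F},\gamma)=\{f\in\mc{F}:L(f)\le\inf_{\mc{F}}L+\gamma\},\qquad
\mc{R}_{\mathrm{ratio}}(\mc{F},\gamma)=\rho\big(\mc{R}_{\mathrm{set}}(\mc{F},\gamma)\big).
\]
\end{definition}

\subsection{Standard inequalities}
We use three textbook facts, all of which can be found in \cite{BLM}. The first two also underlie the original proof. The third is needed only to improve $1-2\delta$ to $1-\delta$, and only when $\delta>3/4$.
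\begin{itemize}
\item (Hoeffding's lemma) If $X\in[0,1]$, then $Ee^{\lambda(X-EX)}\le e^{\lambda^2/8}$ for all real $\lambda$.
\item (Sauer's lemma) A family of two-valued functions with VC dimension $d\ge1$ satisfies $m(T)\le(eT/d)^d$ for $T\ge d$.
\item (Efron--Stein inequality) Let $V$ be a bounded function of $n$ independent variables, and let $V_i$ be its value after the $i$-th variable is independently redrawn. Then $\Var V\le\sum_iE(V-V_i)_+^2$.
\end{itemize}

\subsection*{Notes about VC dimension and measurability}
For two-valued classifiers, $d_{VC}(\mc{F})$ may be read as the usual VC dimension. In general it has the meaning given in \cite{Vapnik}: the VC dimension of the level indicators $\mathbbm{1}(l_f>s)$, with $f\in\mc{F}$ and $0\le s<b$. Our proof covers both readings.

As with every VC bound, a measurability convention is needed. We assume that the infima below are measurable and that a function witnessing a deviation can be chosen measurably in the sample. This holds for countable families and, after completing the measure, for families with a Borel parametrization.

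\section{Guarantee for a subfamily that meets the Rashomon set}
The following lemma takes the place of both uniform convergence theorems.

\begin{lemma}\label{key}
Let $\mc{G}$ be a family of functions with values in $[0,1]$. For every $\varepsilon>0$,
\[
P\big(\nu(g)-\nu_{\mc{S}}(g)>\varepsilon\text{ for some }g\in\mc{G}\big)\le2\,m_{\mc{G}}(16n)\,e^{-2n\varepsilon^2}.
\]
\end{lemma}

\begin{proof}
Let $D$ be the set of samples for which such a $g$ exists, and choose a witness $g_{\mc{S}}$ for each $\mc{S}\in D$. Draw independent points $z_1,\dots,z_{16n}$ from $\nu$ and independent uniform numbers $\xi_1,\dots,\xi_{16n}\in[0,1]$. Say that $g$ \emph{accepts} the index $i$ if $\xi_i\le e^{-4\varepsilon g(z_i)}$.

Call a set $I$ of $n$ indices \emph{selected} if the sample $z_I=(z_i)_{i\in I}$ lies in $D$ and $I$ consists of the first $n$ indices accepted by its witness $g_{z_I}$. Functions that agree on the $16n$ points accept the same indices. Hence at most $m_{\mc{G}}(16n)$ sets are selected.

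Now fix $I$, with largest element $j$, and condition on $z_I=\mc{S}\in D$. This fixes $g=g_{\mc{S}}$. The set $I$ is selected exactly when $g$ accepts its $n$ indices and rejects the other $j-n$ indices below $j$. Put $\psi=e^{2\varepsilon^2-4\varepsilon\nu(g)}$. Since $\varepsilon<\nu(g)\le1$, we have $e^{-2}\le\psi<1$. Hoeffding's lemma gives $\nu(e^{-4\varepsilon g})\le\psi$, and the witness satisfies $\nu_{\mc{S}}(g)<\nu(g)-\varepsilon$. Therefore
\[
P(I\text{ is selected}\mid z_I=\mc{S})
=e^{-4\varepsilon n\nu_{\mc{S}}(g)}\big(1-\nu(e^{-4\varepsilon g})\big)^{j-n}
\ge e^{2n\varepsilon^2}\psi^n(1-\psi)^{j-n}.
\]
Each $z_I$ has distribution $\nu^n$, and $\psi$ depends only on $\mc{S}$. Integrating over $\mc{S}$ and summing over $I$, we get
\[
m_{\mc{G}}(16n)\ge e^{2n\varepsilon^2}\int_D\ \sum_{j=n}^{16n}\binom{j-1}{n-1}\psi^n(1-\psi)^{j-n}\ \nu^n(d\mc{S}).
\]
The sum is the probability that a coin with bias $\psi$ shows its $n$-th head within $16n$ tosses. The mean waiting time is $n/\psi\le e^2n<8n$, so the sum is at least $1/2$ by Markov's inequality. Thus $m_{\mc{G}}(16n)\ge\frac12e^{2n\varepsilon^2}\nu^n(D)$.
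\end{proof}

\begin{theorem}[{\cite[Theorem 2]{CB}}]\label{main}
Let $\mc{F}_1\subset\mc{F}_2$, let the loss take values in $[0,b]$, and suppose that some $\tilde f\in\mc{F}_1$ lies in $\mc{R}_{\mathrm{set}}(\mc{F}_2,\gamma)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{bounds}
\inf_{\mc{F}_2}L-\Delta\ \le\ \inf_{\mc{F}_1}\hat L\ \le\ \inf_{\mc{F}_2}L+\gamma+b\sqrt{\frac{\ln(1/\delta)}{2n}},
\end{equation}
where $\Delta$ is either of the following:
\begin{itemize}
\item[(i)] $\displaystyle\Delta=b\sqrt{\frac1n\Big(d\Big(\ln\frac{2n}{d}+1\Big)-\ln\frac\delta4\Big)}$, if $d=d_{VC}(\mc{F}_1)$ and $1\le d\le2n$;
\item[(ii)] $\displaystyle\Delta=\sqrt{\frac8n\ln\frac{4m_{\mc{F}_1}(2n)}{\delta}}$, if $l$ is the 0-1 loss.
\end{itemize}
\end{theorem}

The range of $d$ in (i) is the usual one for Vapnik's formula and is left implicit in \cite{CB}.\footnote{Some restriction is necessary. Take all binary classifiers on $d=\lfloor2en\rfloor$ equally likely points, with labels given by fair coins. Then $L\equiv1/2$, and the formula gives $\Delta\to0$ as $n\to\infty$. But the least number of training errors is at most the number of pairs of equal inputs, so $E\inf\hat L\le\binom n2/(dn)<1/10$.}

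\begin{proof}
By rescaling we may take $b=1$. Write
\[
L^*=\inf_{\mc{F}_2}L,\qquad Z=\inf_{\mc{F}_1}\hat L,\qquad u=\ln(1/\delta),\qquad t=\sqrt{u/(2n)}.
\]
Let $p$ be the probability of the event $U=\{Z>L^*+\gamma+t\}$, and let $r=P(Z<L^*-\Delta)$. We must show that $p+r\le\delta$.

\medskip\noindent(Upper bound)
Put $Y=4nt\,(\hat L(\tilde f)-L(\tilde f))$. On $U$ we have $Y>2u$. Hoeffding's lemma and independence give $Ee^Y\le e^u$, so $p\le e^{-u}=\delta$. If $\Delta\ge1$, then $r=0$ and we are done. From now on let $\Delta<1$.

\medskip\noindent(Lower bound)
We claim that
\begin{equation}\label{lower}
r\le\frac{\delta^2}{4e}.
\end{equation}
If $Z<L^*-\Delta$, then $L(f)-\hat L(f)>\Delta$ for some $f\in\mc{F}_1$. Since $l_f=\int_0^1\mathbbm{1}(l_f>s)\,ds$, some level indicator $g$ then also has $\nu(g)-\nu_{\mc{S}}(g)>\Delta$. So Lemma \ref{key} gives $r\le2m_{\mc{G}}(16n)e^{-2n\Delta^2}$, where $\mc{G}$ may be either the family of losses or the family of level indicators.

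In case (i), the inequality $\ln(2ex)\ge x$ holds at $x=1/2$ and $x=2$, hence between them by concavity. So $\Delta<1$ forces $n/d>2$. Sauer's lemma now gives
\[
r\le2\Big(\frac{16en}{d}\Big)^d\Big(\frac{2en}{d}\Big)^{-2d}\frac{\delta^2}{16}
=\Big(\frac{4d}{en}\Big)^d\frac{\delta^2}{8}\le\frac{\delta^2}{4e}.
\]
In case (ii), put $M=m_{\mc{F}_1}(2n)$. Then $r\le2M^8\big(\delta/(4M)\big)^{16}\le\delta^2/(4e)$.

\medskip
Each bound in \eqref{bounds} is now proved with probability at least $1-\delta$, which is where the argument of \cite{CB} ends. It remains to show that the estimate $p\le\delta$ has enough slack to absorb $r$.

\medskip\noindent(Both bounds together)
We have $EY=0$ and $\Var Y\le2u$. Thus $2up\le\Cov(Y,\mathbbm{1}_U)\le\sqrt{2up(1-p)}$, which yields Cantelli's inequality
\begin{equation}\label{cantelli}
2up\le1-p.
\end{equation}

Suppose that $p\le3/4$, as is automatic when $\delta\le3/4$. The function $h(y)=e^y-(2+y)/e$ is nonnegative, and it increases for $y\ge-1$. Hence $p\,h(2u)\le Eh(Y)\le e^u-2/e$. We multiply by $\delta^2=e^{-2u}$ and use \eqref{cantelli} and \eqref{lower}:
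\[
p\le\delta-\frac{\delta^2}{e}(2-2p-2up)\le\delta-\frac{\delta^2}{e}(1-p)\le\delta-r.
\]

Suppose instead that $p>3/4$. Note that $n\Delta^2\ge4$. This is clear in case (ii). In case (i), $n\ge3$ and $d\ln(2en/d)$ increases with $d\le 2n$, so $n\Delta^2\ge\ln(8en)>4$. The variable $V=(L^*+\gamma+t-Z)_+$ vanishes on $U$ and exceeds $\Delta$ with probability at least $r$. Redrawing one point lowers it by at most $1/n$, and cannot lower it on $U$. With $V'$ an independent copy of $V$, the Efron--Stein inequality gives
\[
pr\Delta^2\le\tfrac12E(V-V')^2=\Var V\le\frac{1-p}{n}.
\]
So $r\le(1-p)/3$, while $u\le2(1-p)/3$ by \eqref{cantelli}. Adding these, we get $p+r\le1-u\le e^{-u}=\delta$.
\end{proof}

The Rashomon ratio enters exactly as in \cite[Theorem 3]{CB}.

\begin{corollary}
Let $\mc{F}_1$ consist of $N$ classifiers drawn from $\rho$, independently of each other and of the data. If $\mc{R}_{\mathrm{ratio}}(\mc{F}_2,\gamma)\ge1-\delta^{1/N}$, then $\mc{F}_1$ meets $\mc{R}_{\mathrm{set}}(\mc{F}_2,\gamma)$, as Theorem \ref{main} requires, with probability at least $1-\delta$.
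\end{corollary}
\begin{proof}
All $N$ draws miss the set with probability $(1-\mc{R}_{\mathrm{ratio}}(\mc{F}_2,\gamma))^N\le\delta$.
\end{proof}

\subsection{Application to thresholding after random projection}
Consider, as in \cite{CB}, the 0-1 loss and all threshold classifiers along $N$ given directions, so that $m_{\mc{F}_1}(T)\le2TN$. The last part of our proof uses only \eqref{lower} and $n\Delta^2\ge4$. By Lemma \ref{key}, both hold for $n\ge5$ with
\[
\Delta=\sqrt{\frac1{2n}\ln\frac{256\,e\,nN}{\delta^2}}.
\]
For $n=10^4$, $N=7$ and $\delta=0.01$ this is about $0.037$. The formula in \cite{CB} gives about $0.122$.

\section{A note on numerical estimation of the Rashomon ratio}
The remaining theorem of \cite{CB}, its Theorem 1, is independent of the results above. Let $R(\gamma)=\rho\{f:L(f)\le\gamma\}$ be the anchored ratio, and let $\tilde R$ be the fraction of $N$ independent draws $f_i\sim\rho$ with $\hat L(f_i)\le\gamma$. For $\varepsilon,\eta>0$ put $q=e^{-2(n/N)(\varepsilon/b)^2}$ and $w=e^{-N\eta^2}$. The claim is that
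\begin{equation}\label{mc}
P\big(R(\gamma-\varepsilon)-\eta\le\tilde R\le R(\gamma+\varepsilon)+\eta\big)\ge(1-q)^N(1-w)^2.
\end{equation}
This cannot hold for all parameters. Under the 0-1 loss, give equal weight to a classifier that is always right and one that is always wrong. For $N=1$, $\gamma=1/2$ and $\varepsilon=\eta=1/4$, the left side is zero. The claim is true, however, at every useful confidence level.

\begin{theorem}
Inequality \eqref{mc} holds whenever its right side is at least $1/9$.
\end{theorem}
\begin{proof}
By Hoeffding's inequality, with probability at least $1-2w^2$, the fraction of draws with $L(f_i)\le\gamma-\varepsilon$ is at least $R(\gamma-\varepsilon)-\eta$ and the fraction with $L(f_i)\le\gamma+\varepsilon$ is at most $R(\gamma+\varepsilon)+\eta$. Fix such draws. The event in \eqref{mc} can then fail only if some $f_i$ has $L(f_i)\le\gamma-\varepsilon$ and $\hat L(f_i)>\gamma$, or $L(f_i)>\gamma+\varepsilon$ and $\hat L(f_i)\le\gamma$. For each $i$ at most one of these is possible, and it has probability at most $q^N$. So the event has conditional probability at least $1-Nq^N$.

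For $0\le x\le2/3$ and integers $k\ge2$ we have $1-kx^k\ge1-2x^2\ge(1-x)^2\ge(1-x)^k$. The hypothesis gives $w\le2/3$, and also $q\le2/3$ unless $N=1$. Hence $1-2w^2\ge(1-w)^2$ and $1-Nq^N\ge(1-q)^N$.
\end{proof}

\section{Conclusion}
Coupkova and Boutin extended the advantage of a large Rashomon ratio to infinite families by appealing to uniform convergence theorems. We showed that a single count of the outputs of a rejection sampler is enough. It treats VC dimension and growth function together, and its spare strength yields the confidence level $1-\delta$ in the statement. We did not optimize the length $16n$ of the list. It would be interesting to know the smallest multiple of $n$ for which Lemma \ref{key} remains true.

\end{document}
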